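# Voluntary Channel Switching for Stable Allocation after Random Hopping and User Exits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms of Darak and Hanawal place $N$ users on $K$ channels by random hopping. They then reach a stable orthogonal configuration (SOC) through voluntary moves, each of which benefits every user who moves. We determine the cost of this second stage when each user knows her own strict ranking of the channels.

For loads $N/K$ bounded away from 0 and 1, the number of moves needed with confidence $1-\delta\ge 1/2$, under worst-case rankings, is $\Theta(N+\min\{\log^2(1/\delta),N^2\})$. The lower bound holds for every voluntary protocol, and a distributed narrowband algorithm attains it in $O(K\log K+\log^2(1/\delta))$ slots. When exits from an SOC leave $N$ users, the optimal worst-case number of moves is exactly $\lfloor 4N/3\rfloor$. In both settings, the original algorithms run on correct rankings can take $\Theta(K^4)$ slots, although their analysis asserts $O(K^3)$. On our static example this happens with probability $1-e^{-\Omega(K)}$.

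## I. Introduction

In an ad-hoc network, no controller can order a user off a good channel. The algorithms dSOC_SN and dSOC_DN of Darak and Hanawal [1] respect this constraint. A user may take a vacant channel or propose a swap, which the other user accepts only if she also gains.

The analysis in [1] asserts that, once the rankings are correct, $K-1$ rounds of proposals produce an SOC. Each round lasts $2K^2$ slots. This gives the $K^3$ term in the static convergence rate and the bound $2K^2(K-1)$ on recovery from an exit.

We ask how far these bounds can be improved. Neither problem starts from an arbitrary allocation. After random hopping the allocation is uniformly random, and after an exit it admits no beneficial swap. Assuming that each user knows her own ranking, we prove the following.

- After random hopping, a narrowband algorithm reaches an SOC in at most $N+2N(N-1)/(K-N+2)$ expected moves, whatever the rankings (Theorem 1).
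- For loads bounded away from 0 and 1, its number of moves is optimal up to a constant at every confidence level $1-\delta\ge1/2$, even among centralized voluntary protocols (Theorems 1 and 2).
- For loads bounded away from 0, there are rankings on which dSOC_SN needs $\Theta(K^4)$ slots from all but an exponentially small fraction of starts (Theorem 3).
- After exits from an SOC, $\lfloor4N/3\rfloor$ moves always suffice and are sometimes necessary (Theorem 4). A single exit can cost dSOC_DN $\Omega(N^2K^2)$ slots (Theorem 5).

Sections II and III cover related work and the model. Sections IV and V treat static and dynamic networks, and Section VI concludes. The two lemmas are proved in the appendix.

## II. Related Work

Avner and Mannor [2] introduced swap stability as a goal for multi-user bandits. Their potential argument bounds the number of voluntary moves by $N(K-1)$. We know of no earlier subquadratic bound for unrestricted rankings, either from a random start or after exits from an arbitrary SOC. The later bandit literature is surveyed in [3]. Chen, Gao and Zhang [4] study recovery in dynamic two-sided markets, where stability has a different meaning.

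Voluntary swaps have also been studied in housing markets [5]–[7], mainly to decide whether they lead to efficient outcomes. Dunne [8] constructed long forced sequences of deals for agents who value bundles of goods. Our lower bounds need one channel per user and a *bounded number of distinct rankings*. The second property makes users interchangeable, which allows the examples to survive a random start.

Our algorithms borrow from Gale's top trading cycles [9] and the "you request my house, I get your turn" procedure of Abdulkadiroğlu and Sönmez [10]. Those procedures trade along cycles of any length at once, which is not allowed here.

**Table I. Slots needed with correct, worst-case rankings, for $N/K$ bounded away from 0 and 1**

| | After random hopping | After an exit |
|---|---|---|
| dSOC, as asserted in [1] | $O(K^3)$ | $O(K^3)$ |
| dSOC, as proved here | $\Theta(K^4)$ | $\Theta(K^4)$ |
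| Our algorithms | $O(K\log K+\log^2\frac1\delta)$ | $O(K\log K)$ |
| Every voluntary protocol | $\Omega(\min\{\log^2\frac1\delta,K^2\})$ | $\Omega(K)$ |

## III. Network Model

There are $N\le K$ users. Each has a strict ranking of the channels, induced by her mean rewards. She knows this ranking, but knows neither the other rankings nor $N$. We thus study the coordination that remains once learning is complete, and we do not analyze the UCB indices of [1]. Any rankings can be realized by means with minimum gap $1/K$.

An *allocation* gives the users distinct reserved channels. A user *wants* a channel if she prefers it to her own. A *move* is one of the following:

1. a user takes a vacant channel that she wants;
2. two users swap, each wanting the other's channel.

An allocation is an *SOC* if no move is available. This is the notion enforced by the accept/reject rule of [1]. That paper also describes an SOC as a local minimum of the sum of ranks, a stronger condition that we do not use.

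A protocol is *voluntary* if it changes the allocation only by moves. It may make several moves in one slot if they are disjoint and all available at the start of that slot.

Radios are narrowband: in each slot, a user either transmits on one channel or senses one channel. By symmetry among the channels, successful random hopping yields a uniformly random allocation, which we call a *random start*. We count time from that point.

With correct rankings, both dSOC algorithms repeat a *one hot switching (OHS) block* of $2K^2$ slots. In it, channels $1,\dots,K$ take turns. The holder of the current channel, called the *master*, requests the channels she wants, best first. She takes the first one that is vacant or whose holder wants her channel, and this ends the turn.

Logarithms are natural. We use Hoeffding's inequality [11] in the following form. If at least a fraction $\rho$ of a population is marked, then a sample of size $n$ drawn without replacement has fewer than $\rho n/2$ marked members with probability at most $e^{-\rho^2n/2}$.

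## IV. Static Network: Algorithm and Analysis

### A. The Chain Algorithm

The algorithm settles users in batches. It maintains a *pool* of channels, which initially contains all of them. To *probe* a channel is to learn whether it is occupied.

While an unprobed channel remains, probe the lowest-numbered one. If it is occupied, remove it from the pool, put its holder on a stack, and run the following batch.

1. While the stack is nonempty, consider its top user.
   - If she wants no channel in the pool, pop her.
   - Otherwise she announces her best channel in the pool. Remove it from the pool and probe it.
   - If it is occupied, push its holder.
   - If it is vacant, the users on the stack move, from top to bottom, to the channels they last announced. Empty the stack.
2. Let $U$ be the users pushed in this batch and $C$ the channels removed in it. Make moves of users in $U$ within $C$ until none remains.
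3. Return the vacant channel of $C$, if there is one, to the pool.

### B. Signaling for Channel Switching

A user broadcasts one bit per slot by transmitting or staying silent on channel 1 while the others sense it. Users are named by their initial channels. A probe or a pop costs one bit, and an announcement costs $O(\log K)$ bits.

For Step 2, all users keep a table of pairs $(u,c)\in U\times C$. Initially it contains every pair in which $u$ does not hold $c$. While the new pairs of some swap or move to a vacancy are all in the table, the first such candidate is put to the users concerned, using two slots. Refused pairs are deleted. If nobody refuses, the move is made and its new pairs are deleted.

Users only improve, so a deleted pair is never wanted again. Hence no move within $C$ remains when the loop ends. If $|U|=b$, then $|C|\le b+1$ and the table starts with at most $b^2$ pairs. Step 2 therefore takes at most $2b^2$ slots.

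### C. Analysis

Throughout, $0<\delta\le1/2$ and $\Lambda=\min\{\log(1/\delta),N\}$.

**Theorem 1.** *For all rankings, the chain algorithm reaches an SOC. From a random start, its expected number of moves is at most*
$$N+\frac{2N(N-1)}{K-N+2}.$$
*If $\alpha\le N/K\le1-\alpha$ for a fixed $\alpha>0$, then with probability at least $1-\delta$ it uses $O_\alpha(N+\Lambda^2)$ moves and $O_\alpha(K\log K+\Lambda^2)$ slots.*

The proof uses the following estimate.

**Lemma 1.** *Let $s=K-N$. Let $(r_0,\dots,r_s)$ be uniform among the nonnegative integer vectors with sum $N$, and put $Q=\sum_i r_i^2$. Then $\mathbb E Q=N+2N(N-1)/(s+2)$. If $N/K\le1-\alpha$, then $Q=O_\alpha(K+\log^2(1/\delta))$ with probability at least $1-\delta$.*

*Proof of Theorem 1.* After Step 1, no user of $U$ wants a channel in the pool. Indeed, she was either popped for that reason, or moved to her best channel in a larger pool. Step 2 only improves her channel, and afterwards she does not want the channel returned in Step 3.

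The resulting pool contains the final channels of all later users and all finally vacant channels. So she can never move to a vacancy or swap with a later user. Step 2 excludes swaps within her own batch. Every user belongs to some batch, so the final allocation is an SOC.

In a batch of $b$ users, each user stays within at most $b+1$ channels and so moves at most $b$ times. Summing over batches, there are at most $\sum b^2$ moves and $O(K+N\log K+\sum b^2)$ slots.

Record, in order, whether each channel is occupied when it is first probed. No move touches an unprobed channel. Given the history, the users not yet met are uniformly placed on the unprobed channels. The record is therefore a uniformly random arrangement of $N$ occupied and $s$ vacant outcomes, and the numbers of occupied outcomes in the $s+1$ gaps are distributed as in Lemma 1.

A vacant outcome ends a batch, so each batch lies within one gap. Thus $\sum b^2\le Q\le N^2$, and Lemma 1 finishes the proof. ∎

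### D. A Matching Lower Bound

**Theorem 2.** *For every $\alpha>0$ there is $c>0$ such that the following hold for all sufficiently large $N$, all $K$ with $\alpha\le N/K\le1-\alpha$, and all $\delta\le1/2$.*

*(a) For some rankings, with probability greater than $\delta$, every sequence of moves from a random start to an SOC has length at least $c(N+\Lambda^2)$.*

*(b) For some rankings, with probability greater than $\delta$, every voluntary protocol needs at least $c\Lambda^2$ slots from a random start.*

The key is a slow subnetwork whose number of distinct rankings does not grow with its size. Put $T=369$.

**Lemma 2.** *Let $J\ge4$ be an integer, $M=180J+9$ and $X=\{0,\dots,M-1\}$. There are $T$ rankings of $X$ and a map $\chi:X\to[T]$ with the following properties. Suppose each $x\in X$ is held by a user with ranking $\chi(x)$.*

*(a) Exactly one swap within $X$ is available, and this remains true for at least $J^2$ consecutive swaps. The first swap involves channel $0$.*

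*(b) If the channels of $X$ take their turns in the order $M-1,\dots,0$, then an OHS block contains at most seven of these swaps.*

*Proof of Theorem 2.* First give all users the same ranking. Every SOC then occupies the best $N$ channels. With probability at least $1-e^{-\alpha^2N/2}>1/2$, at least $\alpha N/2$ of these start vacant. Each needs a separate move.

For the second example, take $J=\lfloor c_1\Lambda\rfloor$, where $c_1>0$ is small in terms of $\alpha$. If $J<4$, then $\Lambda$ is bounded and the first example proves both claims. Otherwise we may assume that $M+1\le N/(2T)$ and $(\alpha/2T)^M>\delta$.

Let every user rank $X$ above all other channels, and give each ranking of Lemma 2 to at least $\lfloor N/T\rfloor$ users. Expose the channels of $X$ one at a time. Each $x$ is held by a user with ranking $\chi(x)$ with conditional probability at least
$$\frac{\lfloor N/T\rfloor-M}{K}\ge\frac{\alpha}{2T}.$$
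So this holds for all $x$ with probability greater than $\delta$.

On that event, no holder of $X$ ever leaves $X$. By Lemma 2(a), any route to an SOC contains $J^2=\Omega(\Lambda^2)$ swaps in distinct slots. This proves (b), and the worse of the two examples proves (a). ∎

### E. Convergence Time of dSOC_SN

In Theorem 2, the slow subnetwork appears only by chance. We now choose rankings for which the first OHS block of dSOC_SN assembles it.

**Theorem 3.** *For every $\alpha>0$ there is $c>0$ such that the following holds for all sufficiently large $K$ and $\alpha K\le N\le K$. There is a network with at most $2T$ distinct rankings in which dSOC_SN, run on correct rankings from a random start, needs at least $cK^2$ moves and $cK^4$ slots with probability at least $1-e^{-cK}$. In any network, it needs at most $2K^2N(K-1)$ slots on correct rankings.*

*Proof.* There are at most $N(K-1)$ moves, and an OHS block without a move certifies an SOC. This gives the upper bound.

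**Construction.** Put $\rho=\alpha/(4T)$ and $D=\lceil4/\rho\rceil$. Take $X$ from Lemma 2 and write $X_i=\chi^{-1}(i)$. Add disjoint sets of channels $Y_i,Z_i$ for $i\in[T]$, and a set $W$, with
$$|Y_i|=DM,\qquad |Z_i|=D^2M,\qquad |W|=D^3M.$$
Choose the largest $J$ for which all these sets, including $X$, contain at most $N$ channels in total. Then $J=\Theta_\alpha(K)$. Let $V$ be the remaining channels, $Y=\bigcup_iY_i$ and $Z=\bigcup_iZ_i$.

Divide the users as evenly as possible among $2T$ types. The two types of *index* $i$ have the rankings
$$E_i:\quad Y\succ X\succ Z_i\succ W\succ Z\setminus Z_i\succ V,$$
$$H_i:\quad Y\setminus Y_i\succ Z_i\succ X_i\succ Y_i\succ X\setminus X_i\succ W\succ Z\setminus Z_i\succ V.$$
Type $E_i$ orders $X$ by ranking $i$ of Lemma 2. Within every other displayed set, all types follow one common order. Number the channels so that the turns come in the order $V,W,X,Z,Y$, with $X$ ordered as in Lemma 2(b).

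For large $K$, each type has at least $\rho K$ users. By Hoeffding's inequality, with probability at least $1-3Te^{-\rho^2M/2}$ the start has, for every $i$:

- at least $M$ users of type $H_i$ on $Y_i$;
- at least $|Y_i|+2M$ users of type $E_i$ on $Z_i$;
- at least $|Z_i|$ users of type $E_i$ on $W$.

Assume this event. We follow the first OHS block, using this consequence of the rankings:

$(*)$ A holder of a channel in $Y_i$ wants a channel outside $Y$ exactly when her type is $H_i$ and that channel lies in $X_i\cup Z_i$.

**Turns of $V$.** Nobody outside $V$ wants a channel in $V$, so these masters displace nobody. They fill all vacancies outside $V$, since there are at most $N$ channels outside $V$. From then on, every move touching a channel outside $V$ is a swap of two such channels.

**Turns of $W$.** The only possible partners of a master of index $i$ are holders of $Z_i$ with a different index. She displaces one if any remains. By the third count, every holder of $Z_i$ has index $i$ after these turns. No user of index $i$ has been removed from $Z_i$.

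**Turns of $X$.** Let the master hold $x\in X_i$. If her type is not $H_i$, her best displayed set contains $Y_i$. By $(*)$ and the first count, she swaps with a user of type $H_i$ on $Y_i$.

If her type is $H_i$, all holders of $Y\setminus Y_i$ refuse. By the second count, she swaps with a user of type $E_i$ on $Z_i$.

Afterwards, all holders of $X_i\cup Z_i$ have index $i$, and at least $|Y_i|+M$ users of type $E_i$ remain on $Z_i$.

**Turns of $Z$.** A master of type $H_i$ on $Z_i$ has no possible partner. The possible partners of a master of type $E_i$ on $Z_i$ are exactly the users of type $H_i$ on $Y_i\cup X_i$. There are enough such masters to displace them all. Hence every holder of $X_i$ now has type $E_i$, and no holder of $Y_i$ has type $H_i$.

**The remaining time.** By $(*)$, swaps touching $Y$ now stay within $Y$. They never put a user of type $H_i$ on $Y_i$, because she prefers the rest of $Y$. So this situation persists. Holders of $X$ want only channels in $X\cup Y$, and therefore swaps touching $X$ stay within $X$.

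Lemma 2 now forces $J^2$ swaps, spread over at least $J^2/7$ OHS blocks of $2K^2$ slots each. ∎

## V. Dynamic Network: Algorithm and Analysis

Suppose some users leave an SOC and $N$ users remain. No swap is available, but a careless move to a vacancy may create one. We assume that the remaining users begin recovery in a common slot, and that nobody enters or leaves during it.

### A. The Rotation Algorithm

Initially all users and channels are *active*. Each active user points to her favorite active channel. While active users remain, one of the following steps applies.

1. Some user points to her own channel or to a vacant one. Put her there, and deactivate her and that channel. If she vacated a channel, offer it to all waiting cycles.
2. Some users form a cycle, each pointing to the next one's channel. Deactivate these users and channels, and call the cycle *waiting*. Offer it all vacant channels.

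A waiting cycle accepts an offered vacant channel $v$ if one of its members $u$ wants $v$. It then stops waiting and *rotates*, as follows. User $u$ moves to $v$. The other members move one by one to the channels they pointed to. Finally, $u$ moves to the channel she pointed to, leaving $v$ vacant again.

Each channel of a rotating cycle is vacant at some point of the rotation. Before it is refilled, it is offered to all waiting cycles that were deactivated earlier than the rotating one. Rotations can thus be nested.

### B. Analysis

**Theorem 4.** *If exits from an SOC leave $N$ users, the rotation algorithm restores an SOC in at most $\lfloor4N/3\rfloor$ moves and $O(K+N\log K)$ slots. For every $K>N$, there is an SOC and a single exit after which every voluntary protocol needs $\lfloor4N/3\rfloor$ moves, in distinct slots.*

*Proof.* **Moves.** A channel offered to a cycle was active when that cycle was deactivated. So $u$ prefers the channel she pointed to over $v$, and every move of a rotation is voluntary.

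Active users have not moved, and no swap was available at the start. Hence every cycle in Step 2 has length $\ell\ge3$. It costs at most $\ell+1\le4\ell/3$ moves, and Step 1 costs at most one move per user.

**Stability.** A user who is not in a waiting cycle at the end holds her favorite among the channels that were active when she was deactivated. These include all finally vacant channels and the final channels of all users deactivated with or after her.

So in any available move, the earliest deactivated participant $u$ belongs to a waiting cycle. That cycle was offered every finally vacant channel. It was also offered the final channel of every later user who moved. It refused them all, so the move is a swap with a user who never moved. Since $u$ never moved either, this swap was available at the start, a contradiction.

**Slots.** Use the broadcasts of Section IV-B. A roll call of $K$ slots reveals the vacancies. Follow the pointers with a stack whose top user announces her favorite active channel. Each announcement pushes a new user or triggers Step 1 or Step 2, so there are at most $2N$ announcements.

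An offer is tested in one slot, in which all eligible users who would accept transmit. If there are any, a binary search selects one, who names the channel. This takes $O(\log K)$ slots. After her cycle rotates, the test is repeated. Each successful test is charged to a rotation, and each failed test to a move or a new cycle. There are therefore $O(N)$ tests.

**Lower bound.** Write $N=3t+r$ with $0\le r\le2$. The departing user holds her favorite channel $v_0$. For $1\le j\le r$, one user holds $v_j$ and wants only $v_{j-1}$. The other users form $t$ triples. Each triple holds its own three channels $x,y,z$, and its rankings begin
$$y\succ v_r\succ x,\qquad z\succ y,\qquad x\succ z,$$
respectively. This is an SOC.

After the exit, the $r$ single users must move in order, leaving $v_r$ vacant. The only available moves then start the rotation of a triple through $v_r$. Once it starts, its four moves are forced, and $v_r$ is vacant again. Every triple must rotate. The total is $4t+r=\lfloor4N/3\rfloor$ moves, and no two disjoint moves are ever available together. ∎

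**Theorem 5.** *For all sufficiently large $N$ and all $K>N$, there is an SOC with $N+1$ users and an exit after which dSOC_DN, run on correct rankings, needs $\Omega(N^2)$ moves and $\Omega(N^2K^2)$ slots.*

*Proof.* Apply Lemma 2 with the largest $M\le N$, and order the turns as in part (b). Add a channel $z$ whose turn comes directly after that of channel $0$. The $M$ users rank $X$ first and $z$ next.

Place them according to $\chi$, except that the user meant for channel $0$ waits on $z$. Channel $0$ is held by the departing user, whose favorite it is. All other users hold their favorite channels. By Lemma 2(a), this is an SOC.

As prescribed in [1], the departing user leaves at the start of her own turn. The next master is the user on $z$. All holders of $X$ refuse her, so she takes channel $0$. Lemma 2 now forces $J^2=\Omega(N^2)$ swaps over at least $J^2/7$ OHS blocks. ∎

The upper bound in Theorem 3 applies from any start, so the worst case is $\Theta(K^4)$ slots at fixed positive load. In particular, the bound in [1, Lemma 4] fails even with the correct rankings that its proof assumes.

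## VI. Conclusions

With known rankings, the optimal number of voluntary moves after random hopping is $\Theta(N+\min\{\log^2(1/\delta),N^2\})$ for loads bounded away from 0 and 1. After exits it is exactly $\lfloor4N/3\rfloor$. Narrowband radios attain both bounds, while the round-robin schedule of dSOC can require $\Theta(K^4)$ slots.

The constants in Theorems 2, 3 and 5 are very small, so these results do not conflict with the simulations in [1]. Our slot bounds are not tight in every regime. We also have not determined the optimal number of moves in a full network. For $N=K$ and constant $\delta$, it remains open whether a random start always admits a route to an SOC with $o(N^2)$ moves.

## Appendix

### Proof of Lemma 1

There are $\binom Ks$ vectors. The sum of $\binom{r_0}2$ over all of them is the coefficient of $z^N$ in $z^2/(1-z)^{s+3}$, which is $\binom K{s+2}$. Hence
$$\mathbb E\binom{r_0}{2}=\frac{N(N-1)}{(s+1)(s+2)},$$
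and the formula for $\mathbb EQ$ follows by symmetry.

For nonnegative integers $t_i$ with sum $t\le N$,
$$\Pr\{r_i\ge t_i\text{ for all }i\}=\binom{K-t}{s}\Big/\binom Ks\le(N/K)^t\le e^{-\alpha t}.\tag{1}$$
For $t>N$ the probability is zero. Put $h=\alpha^{-1}\log(2K/\delta)$. By (1) and a union bound, $\max_i r_i\le h$ with probability at least $1-\delta/2$.

Put $\theta=\alpha/(2h)$ and $\phi(r)=\exp(\theta\min\{r,h\}^2)$. This function is a nonnegative combination of the indicators $\mathbf 1\{r\ge t\}$. So (1) gives
$$\mathbb E\prod_i\phi(r_i)\le(\mathbb E\phi(R))^{s+1},$$
where $R$ is the integer variable with $\Pr\{R\ge t\}=e^{-\alpha t}$ for $t\ge0$.

Since $e^y\le1+ye^y$, we have $\phi(r)\le1+\theta r^2e^{\alpha r/2}$. Thus $\mathbb E\phi(R)\le e^{\theta A}$, where $A=\sum_{r\ge0}r^2e^{-\alpha r/2}$ depends only on $\alpha$. Apply Markov's inequality with failure probability $\delta/2$. Altogether, with probability at least $1-\delta$,
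$$Q\le AK+\theta^{-1}\log\frac2\delta=AK+\frac2{\alpha^2}\log\frac{2K}\delta\,\log\frac2\delta=O_\alpha\!\left(K+\log^2\frac1\delta\right).\qquad∎$$

### Proof of Lemma 2

Identify $X$ with $\mathbb Z_M$, and put
$$f(x)=10x+3,\qquad g=162J+9.$$
Since $\gcd(10,M)=1$, the map $f$ is a bijection. We have $10g=9$ in $\mathbb Z_M$, so $g$ has additive order $M/9=20J+1$. Modulo 9, we have $g\equiv0$ and $f(x)\equiv x+3$.

**The rankings.** A *state* $(x,a)$ consists of a channel $x$ and a *phase* $a\in\{0,1,2,3\}$. Define one *step* by
$$(x,0)\to(f^{-1}(x),1),\qquad(x,1)\to(x+1,2),$$
$$(x,2)\to(f(x),3),\qquad(x,3)\to(x-1,0).$$
Four steps restore the phase. They add $10g$ to the channel in phases 0 and 3, and add $g$ in phases 1 and 2. The $4M$ states therefore form nine cycles of length $80J+4$.

Cut each cycle into 41 arcs of at most $2J$ states, which gives $T=369$ arcs. The *list* of an arc consists of the $4J$ consecutive states beginning with its first state. Every state of an arc has at least $2J$ successors in that list.

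We show below that the channels in a list are distinct. The arc's ranking prefers later channels of its list to earlier ones, and puts unlisted channels last. A user on a listed channel thus has a well-defined state, and she wants exactly the later channels of her list.

**Only single steps can be swapped.** Define the affine maps
$$G_0(x)=x,\quad G_1(x)=x+1,\quad G_2(x)=f(x)-1,\quad G_3(x)=f(x),\quad G_4(x)=f(x+1),$$
and let $G_{-d}=G_d^{-1}$. Then $G_d(x)\equiv x+d\pmod9$ for $|d|\le4$.

Take $k=4j+r$ steps from $(x,a)$, where $1\le k<4J$ and $0\le r\le3$. The resulting channel is $G_d(x)+eg$, with $(d,e)$ as follows. Each entry is obtained by composing the steps and using $g=1-10^{-1}$ in $\mathbb Z_M$.

| | $r=0$ (so $j\ge1$) | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| $a=0$ | $(0,10j)$ | $(-3,j)$ | $(-2,j+1)$ | $(1,10j+10)$ |
| $a=1$ | $(0,j)$ | $(1,j)$ | $(4,10j)$ | $(3,10j+10)$ |
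| $a=2$ | $(0,j)$ | $(3,10j)$ | $(2,10j)$ | $(-1,j+1)$ |
| $a=3$ | $(0,10j)$ | $(-1,10j)$ | $(-4,j+1)$ | $(-3,j+1)$ |

Every entry has $0\le e\le10J$, and entries with $d\le-2$ have $e\le J$.

The resulting channel differs from $x$. For $d\ne0$ this follows modulo 9. For $d=0$ it follows because $1\le e<20J+1$. So the channels in a list are distinct.

Now suppose two users, each on a channel of her own list, want each other's channels $x$ and $y$. Working modulo 9 shows that their values of $d$ are opposite. We may therefore write, with $d\ge0$,
$$y=G_{-d}(x)+eg,\qquad x=G_d(y)+e'g.$$
Substitution gives $(\sigma e+e')g=0$, where $\sigma$ is the slope of $G_d$. Here $\sigma=1$ for $d\le1$, and $\sigma=10$ for $d\ge2$. In both cases $0\le\sigma e+e'\le20J$, which forces $e=e'=0$.

By the table, $e\ge1$ when $d\in\{0,2,4\}$. Hence $d\in\{1,3\}$, and both users take exactly one step. Their phases are $\{1,3\}$ or $\{0,2\}$. In particular, if only one user is in phase 1 or 2, then at most one swap is available.

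**The forced run.** Let $[z]\in\{1,\dots,M\}$ represent $z\in\mathbb Z_M$. Define an assignment of phases $\Phi_p$ as follows. Channel $p$ has phase 1. Any other channel $x$ has phase 3 if
$$[x-p]<[f^{-1}(x)-p],$$
and phase 0 otherwise. Let $\chi(x)$ be the arc containing the state $(x,\Phi_0(x))$.

Residues modulo 9 show that $f$ has no fixed point and that $f(p+1)\ne p$. So in $\Phi_p$, channel $p+1$ has phase 3 and channel $f(p+1)$ has phase 0. Unless a user involved has reached the end of her list, the following two swaps are available in turn:
$$S_p:\quad(p,1)\to(p+1,2),\qquad(p+1,3)\to(p,0);$$
$$L_{p+1}:\quad(p+1,2)\to(f(p+1),3),\qquad(f(p+1),0)\to(p+1,1).$$

The result is $\Phi_{p+1}$. Indeed, channels $p$, $p+1$ and $f(p+1)$ now have phases 0, 1 and 3, as $\Phi_{p+1}$ requires. For every other channel, replacing $p$ by $p+1$ lowers both brackets by one and leaves the phase unchanged.

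Exactly one user is in phase 1 or 2 throughout. So the run $S_0,L_1,S_1,L_2,\dots$ is forced.

The run can stop only after some user has taken $2J$ steps. By then she has entered phase 3 at least $\lfloor J/2\rfloor$ times. Consecutive entries occur in swaps $L_p$ whose indices differ by $g$ modulo $M$. Since $0<g<M$, they are at least $2g$ swaps apart. The length of the run is therefore at least
$$2g(\lfloor J/2\rfloor-1)\ge g(J-3)\ge J^2.$$
This proves (a).

**Swaps per block.** The master who makes $S_p$ holds $p$ or $p+1$, and the master who makes $S_{p+1}$ holds $p+1$ or $p+2$. The turns come in decreasing order, and each turn makes at most one swap. So for $0\le p\le M-3$, the swaps $S_p$ and $S_{p+1}$ cannot occur in this order in one OHS block.

Any eight consecutive swaps of the run contain three successive pairs $(S_p,S_{p+1})$. At least one of them has $0\le p\le M-3$. This proves (b). ∎
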